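\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\epsilon}
\newcommand{\est}{\widehat\theta_n}
\newcommand{\env}{\widehat\Gamma}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\gr}{\mathrm{gr}}

\begin{document}

\title{\bf Limits to the Robustness of the Minimum Penalized $S$-Divergence Estimators under Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empty cell penalties improve the small sample efficiency of minimum $S$-divergence estimators and are believed to leave their robustness intact. We examine how much robustness such a correction can deliver. Let $A<1$ and $B=1+\alpha-A$ be the exponents of the data and of the model in the divergence. Under the Poisson model, no correction confined to the cells with $o(n)$ observations can have an asymptotic replacement breakdown point, taken uniformly over the parameter, above the root of $\ep+\ep^A=1$ when $0<A<1$, or above zero when $A\le0$. For $A<0$, the penalized estimator of a Poisson mean withstands $n^{(1+\alpha)/B+o(1)}$ replaced observations and no more, and under pure data the probability of a small fixed error is $\exp(-n^{(1+\alpha)/B+o(1)})$. For $\alpha=0$ we find the exact gross error and replacement breakdown points under the Poisson model for every penalty factor $h\ge0$; these values are lower bounds in every discrete model. They show that the ceiling is attained and identify the penalty factors that preserve each breakdown point. Finally, for $\alpha=0$, clipping the inlier weights gives asymptotically efficient estimators of the Poisson mean with replacement breakdown points arbitrarily close to $1/2$.
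\end{abstract}

\section{Introduction}

Robust minimum divergence estimators for count data discount the cells that hold more observations than the model predicts. Many of them also give a large weight to inliers, the cells that hold fewer, and this makes them inefficient in small samples \citep{Lindsay}. A standard remedy is to reset the weight of the empty cells to a constant $h$ \citep{HB,BB,MBP}.

\citet{GB} extended this remedy to the $S$-divergence family of \citet{GHMBP}. When the exponent $A$ of the data is not positive, one empty cell makes the ordinary divergence infinite, so it is the penalty that makes these members usable at all. Those authors recommend $h\in[0.5,1]$ and suggest that a second tuning parameter in the penalty may bring further gains. On the basis of first order asymptotics and simulations, they also argue that the penalty does not affect robustness. This raises two questions. Is the robustness really unchanged? And how robust can these estimators be made by a better penalty?

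The available theory does not answer them. \citet{Simpson}, \citet{Lindsay} and \citet{PB} give conditions under which ordinary minimum disparity estimators have breakdown point $1/2$. \citet{Roy} give lower bounds for the ordinary $S$-divergences with $A,B\ge0$, and \citet{Welz} bounds the maximum bias for continuous convex generators. These results concern mixtures of the true distribution with a contaminant, and divergences with no jump at an empty cell. We know of no earlier determination of the breakdown point as a function of the penalty, and of no upper bound that covers all penalties.

Our results rest on the fact that contamination can decide, at negligible cost, which cells are empty. It can deplete a cell but leave one observation in it, so that the penalty is not triggered. It can also leave gaps in a cluster of outliers, so that the penalty makes the cluster easier to fit. For $A<1$ and the Poisson model we prove the following.
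\begin{itemize}
\item Whatever is done to the cells with $o(n)$ observations, the replacement breakdown point is at most the root of $\ep+\ep^A=1$ if $A>0$, and is zero if $A\le0$ (Theorems \ref{T:ceiling} and \ref{T:fragile}).
\item For $A\le0$ we find the critical number of replaced observations, and the logarithm of the error probability under pure data, up to an $o(1)$ term in the exponent (Corollary \ref{C:order}). For the penalized Neyman chi-square both are of order $n^{1/2+o(1)}$.
\item For $\alpha=0$, and for a general class of disparities of linear growth, we find the exact breakdown points for each $h\ge0$. No discrete model has smaller ones (Theorem \ref{T:exact}). For example, the penalized Hellinger distance has gross error breakdown point $1/2$ if and only if $h\ge2-\sqrt2$.
\item For $\alpha=0$ the ceiling can be passed, with no loss of asymptotic efficiency, by a correction based on residuals (Theorem \ref{T:clip}).
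\end{itemize}

Section \ref{S:setup} defines the estimators and the breakdown points. Sections \ref{S:ceiling} and \ref{S:negative} prove the bounds for $A>0$ and $A\le0$. Section \ref{S:exact} treats the choice of $h$ and Section \ref{S:clip} the clipped estimators. Numerical values appear in Section \ref{S:num}, and Section \ref{S:disc} concludes.

\section{The Minimum Penalized $S$-Divergence Estimators (MPSDE) and their Breakdown Points}\label{S:setup}

Let $\{f_\theta:\theta\in\Theta\}$ be a family of probability mass functions on $\{0,1,\ldots\}$, and put $F_\theta(T)=\sum_{x\in T}f_\theta(x)$. A sample $Y$ of size $n$ has counts $N_Y(x)$ and relative frequencies $r_Y=N_Y/n$. The letter $X$ always denotes an i.i.d.\ sample from the model.

Fix $\alpha\ge0$ and $\lambda$, and let $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. \emph{We assume $A<1$ throughout.} For $\alpha<1$ this is the range $\lambda<0$, where the inlier problem arises. Put $G(z)=(z^A-1)/A$, read as $\log z$ if $A=0$. A cell with frequency $r>0$ and model probability $f$ contributes
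\begin{equation}\label{E:d}
d(r,f)=\frac{r^{1+\alpha}-f^{1+\alpha}}{B}-\frac{1+\alpha}{B}\,f^{1+\alpha}G(r/f)
\end{equation}
to the $S$-divergence. This function extends continuously to $(0,1]\times[0,1]$, is nonnegative, and vanishes only at $r=f$. Since $G(r/f)=f^{-A}G(r)+G(1/f)$,
\begin{equation}\label{E:split}
d(r,f)=-\frac{1+\alpha}{B}\,f^BG(r)+d_1(r)+d_2(f),
\end{equation}
with $d_1$ and $d_2$ bounded on $[0,1]$.

Let $k=k_n\ge1$ be integers with $k_n=o(n)$. A \emph{small cell correction} is an objective function
\begin{equation}\label{E:Phi}
\Phi_n(Y,\theta)=\sum_{x:N_Y(x)\ge k}d\big(r_Y(x),f_\theta(x)\big)+Q_n(\theta,N_Y\wedge k),
\end{equation}
where $N_Y\wedge k$ is the sequence of counts truncated at $k$, and $Q_n$ is an \emph{arbitrary} real function. The main example is
\begin{equation}\label{E:Q}
Q_n=h\sum_{x:N_Y(x)<k}f_\theta^{1+\beta}(x),\qquad h\ge0,\quad\beta>-1.
\end{equation}
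The choice $k=1$, $\beta=\alpha$ gives the MPSDE of \citet{GB}, and $k=1$ with general $\beta$ gives their proposed extension. For $A>0$, the MPSDE with $h=1/A$ is the ordinary estimator.

The estimator associated with an objective $\Phi_n$ is any map $\est$ satisfying $\Phi_n(Y,\est(Y))\le\Phi_n(Y,\theta)+\zeta_n$ for all $Y$ and $\theta$, where $\zeta_n\to0$. Thus we need not assume that the minimum is attained.

We use asymptotic versions of the two contamination schemes of \citet{DH}. The \emph{replacement} neighborhood $\mathcal R_m(X)$ consists of the samples that differ from $X$ in at most $m$ places. The smaller \emph{gross error} neighborhood $\mathcal O_m(X)$ consists of those that agree with $X$ in the first $n-m$ places. It amounts to adding $m$ arbitrary points to a clean sample. Define
\[
\omega(\theta,t)=\sum_x\min\{f_\theta(x),f_t(x)\},\qquad U_\eta(\theta)=\{t:\omega(\theta,t)\ge\eta\}.
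\]
An estimator \emph{tolerates} a fraction $\ep\in(0,1)$ of replacements if there is an $\eta>0$ such that, for every $\theta$,
\[
P_\theta\big(\est(Y)\in U_\eta(\theta)\text{ for all }Y\in\mathcal R_{\lfloor\ep n\rfloor}(X)\big)\to1.
\]
The breakdown point $\ep^*_\rep$ is the supremum of such $\ep$, or zero if there is none. We define $\ep^*_\gr$ in the same way from $\mathcal O_m$. Breakdown thus means that the fitted distribution can be made nearly singular to the true one. We require $\eta$ to be free of $\theta$ because otherwise a constant estimator of a Poisson mean would never break down.

Below, $c$ and $C$ denote positive constants that may change from line to line. We often use the Chernoff bound $P\{N<(1-a)EN\}\le\exp(-a^2EN/2)$ for a binomial $N$, together with the following facts.

\begin{lemma}\label{L:facts}
Let $f_\theta$ be the Poisson mass function with mean $\theta\in(0,\infty)$.
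\begin{enumerate}
\item[(a)] For $0<a<1$, $\sum_xf_s^af_t^{1-a}=\exp\{s^at^{1-a}-as-(1-a)t\}$. Hence $|\sqrt t-\sqrt\theta|^2\le2\log(1/\eta)$ for $t\in U_\eta(\theta)$.
\item[(b)] $\max_xf_\theta(x)=O(\theta^{-1/2})$, and $f_\theta(x+1)\le f_\theta(x)/2$ for $x\ge2\theta$. Also $\log f_\theta(x)\sim-x\log x$ as $x\to\infty$, uniformly on compact sets of $\theta$.
\item[(c)] For $0<\rho<1$ let $D_\rho=\{x:\lfloor(x+1)\rho\rfloor>\lfloor x\rho\rfloor\}$. Every summable unimodal $w\ge0$ satisfies $|\sum_{D_\rho}w-\rho\sum w|\le\max w$. In particular $F_\theta(D_\rho)\to\rho$ as $\theta\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum the series and use $\omega(\theta,t)\le\sum\sqrt{f_\theta f_t}$. Part (b) follows from Stirling's formula and the ratio $f_\theta(x+1)/f_\theta(x)=\theta/(x+1)$. For (c), a finite interval $I$ of nonnegative integers contains $\rho|I|$ points of $D_\rho$, up to an error of at most one. Apply this to $I=\{w>y\}$ and integrate over $0<y<\max w$.
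\end{proof}

\section{A Ceiling for All Small Cell Corrections}\label{S:ceiling}

We remove the unknown function $Q_n$ by comparing two samples on which it agrees. The argument is the usual monotonicity property of minimizers.

\begin{lemma}\label{L:swap}
Suppose that $Y$ and $Y'$ each have at least $k$ observations in every cell $x\le L$ and none elsewhere. For any small cell correction, $t=\est(Y)$ and $t'=\est(Y')$ satisfy
\[
\sum_{x\le L}\big\{G(r_Y(x))-G(r_{Y'}(x))\big\}\big\{f_t^B(x)-f_{t'}^B(x)\big\}\ge-\frac{2B\zeta_n}{1+\alpha}.
\]
\end{lemma}
\begin{proof}
Add the inequalities $\Phi_n(Y,t)-\Phi_n(Y,t')\le\zeta_n$ and $\Phi_n(Y',t')-\Phi_n(Y',t)\le\zeta_n$, and use (\ref{E:split}). The terms $d_1$ and $d_2$ cancel. So does $Q_n$, because $N_Y\wedge k=N_{Y'}\wedge k$.
\end{proof}

\begin{theorem}\label{T:ceiling}
Let $\alpha\ge0$ and $0<A<1$, and let $\ep_A$ be the root in $(0,1/2)$ of $\ep+\ep^A=1$. Under the Poisson model, every small cell correction has $\ep^*_\rep\le\ep_A$.
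\end{theorem}
\begin{proof}
Suppose that some $\ep>\ep_A$ is tolerated, with constant $\eta$. Choose $\rho\in(\ep_A,\ep)$, so that $\Delta=\rho^A+\rho-1>0$, and put $D=D_\rho$. Let $\theta_0$ be large, $\theta_1=4\theta_0$ and $p_j=f_{\theta_j}$. For $j=0,1$ define
\[
g_j=p_j1_{D^c}+F_{\theta_j}(D)\,p_{1-j},\qquad
\Lambda_j(t)=\sum_x\big(g_j^A-g_{1-j}^A\big)f_t^B.
\]
Each $g_j$ is a mass function. Its total variation distance from $p_j$ is at most $F_{\theta_j}(D)$, which is less than $\ep$ for large $\theta_0$.

\medskip\noindent\textit{The population comparison:}
We claim that, for large $\theta_0$,
\begin{equation}\label{E:neg}
\sup\{\Lambda_j(t):t\in U_\eta(\theta_j)\}<0,\qquad j=0,1.
\end{equation}
The estimates in this step are for $\theta_0\to\infty$ and are uniform over $t\in U_\eta(\theta_j)$. On that set $t/\theta_j\to1$ by Lemma \ref{L:facts}(a).

The sequence $w=p_j^Af_t^B$ is log-concave, hence unimodal. We have $g_j^A\le p_j^A1_{D^c}+p_{1-j}^A$ and $g_{1-j}^A\ge F_{\theta_{1-j}}(D)^Ap_j^A$. Since $B\ge1-A$, Lemma \ref{L:facts}(c) gives
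\[
\Lambda_j(t)\le-\{\Delta+o(1)\}\sum_xw+\max w+\sum_xp_{1-j}^Af_t^{1-A}.
\]
The middle term is $O(\theta_0^{-(1+\alpha)/2})$. The ratio $t/\theta_{1-j}$ tends to $4$ or $1/4$, so the last term is $O(e^{-c\theta_0})$ by Lemma \ref{L:facts}(a) and the strict inequality between arithmetic and geometric means.

By Chebyshev's inequality, an interval $J$ of $O(\sqrt{\theta_0})$ cells carries all but $\eta/2$ of the mass of $p_j$. Thus $\sum_J\min(p_j,f_t)\ge\eta/2$, and Jensen's inequality yields
\[
\sum_xw\ge\sum_J\min(p_j,f_t)^{1+\alpha}\ge(\eta/2)^{1+\alpha}|J|^{-\alpha}\ge c\,\theta_0^{-\alpha/2}.
\]
This proves (\ref{E:neg}). Fix such a $\theta_0$ from now on.

\medskip\noindent\textit{The two samples:}
Choose $L=L_n\to\infty$ with $Lk=o(n)$. Define a count vector $N_j$ by putting $k+\lfloor\{n-k(L+1)\}g_j(x)\rfloor$ observations in each cell $1\le x\le L$ and the rest in cell $0$. Every cell $x\le L$ then has at least $k$ observations, and $\|N_j/n-g_j\|_1\to0$.

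Under $\theta_j$, the counts of $X$ can be turned into $N_j$ by $\|N_X-N_j\|_1/2$ replacements. This number is at most $\lfloor\ep n\rfloor$ with probability tending to one. Hence, for all large $n$, there are samples $Y_j$ with counts $N_j$ such that $t_j=\est(Y_j)\in U_\eta(\theta_j)$.

By H\"older's inequality,
\[
\sum_x|r_{Y_j}^A-g_j^A|f_t^B\le\sum_x|r_{Y_j}-g_j|^Af_t^{1-A}\le\|r_{Y_j}-g_j\|_1^A\to0
\]
uniformly in $t$. Lemma \ref{L:swap} therefore gives $\Lambda_0(t_0)+\Lambda_1(t_1)\ge-o(1)$ as $n\to\infty$. This contradicts (\ref{E:neg}).
\end{proof}

\section{The Divergences with $A\le0$: Critical Contamination and Error Probabilities}\label{S:negative}

For $A\le0$ the function $G$ is unbounded at zero, and a single depleted cell can dominate the objective. The relevant cell probability turns out to be
\[
\tau_n=|G(k_n/n)|^{-1/B}\to0.
\]
For $k=1$, $n\tau_n$ is of order $n^{(1+\alpha)/B}$ if $A<0$, and equals $n(\log n)^{-1/(1+\alpha)}$ if $A=0$. In general, fix $\sigma\in(|A|/B,1)$. Then $\tau_n\ge(k/n)^\sigma$ for large $n$, so that
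\begin{equation}\label{E:tau}
n\tau_n\ge\max\{k,\,n^{1-\sigma}\}.
\end{equation}
One construction will control both the breakdown and the tails under pure data. A link between these two properties is known in regression \citep{HJKP}.

\begin{theorem}\label{T:fragile}
Consider the Poisson model with $\alpha\ge0$ and $A\le0$. Fix $0<\gamma<1$ and put $m_n=\lfloor n\tau_n^\gamma\rfloor$. For a parameter $\theta$ and a set $U$, consider the statements
\begin{align}
&P_\theta\big(\est(Y)\notin U\text{ for some }Y\in\mathcal R_{m_n}(X)\big)\to1,\label{E:F1}\\
&P_\theta\big(\est(X)\notin U\big)\ge\exp(-n\tau_n^\gamma)\quad\text{for all large }n.\label{E:F2}
\end{align}
\begin{enumerate}
\item[(a)] Take any small cell correction, any disjoint compact intervals $U_0,U_1\subset(0,\infty)$, and any $\theta_j\in U_j$. Both statements hold with $(\theta,U)=(\theta_{j_n},U_{j_n})$ for some sequence $j_n\in\{0,1\}$. In particular $\ep^*_\rep=0$.
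\item[(b)] For the penalty (\ref{E:Q}), both statements hold for every $\theta$ and every compact $U\subset(0,\infty)$. This remains true if $h$ and $\beta$ are selected from the data.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K\subset(0,\infty)$ be a compact interval containing the parameters and sets in the statement. Fix $\gamma'\in(\gamma,1)$, and let $L$ be the largest integer with $L\log L\le\gamma'\log(1/\tau_n)$. Then $L\to\infty$ and $L=O(\log n)$. By Lemma \ref{L:facts}(b) and unimodality, for large $n$ and uniformly over $t\in K$,
\begin{equation}\label{E:L}
\min_{x\le L}f_t(x)=f_t(L)=\tau_n^{\gamma'+o(1)}\ge2\tau_n,\qquad
\sum_{x\ge L}f_t(x)=\tau_n^{\gamma'+o(1)}.
\end{equation}
Consider a sample $Y$ with no observation beyond $L$ and with $r_Y(x)\ge f_\theta(x)/2$ for all $x<L$. Call it \emph{full} for $\theta$ if this inequality also holds at $L$, and \emph{thin} for $\theta$ if $N_Y(L)=k$. By (\ref{E:tau}) and (\ref{E:L}), both types have at least $k$ observations in every cell $x\le L$.

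\medskip\noindent\textit{Both types are within reach:}
By the Chernoff bound and a union bound, $r_X(x)\ge f_\theta(x)/2$ for all $x\le L$ with probability tending to one. By Markov's inequality and (\ref{E:L}), at most $m_n$ observations are $\ge L$, again with probability tending to one. Moving the appropriate ones among these to cell $0$ produces a sample of either type in $\mathcal R_{m_n}(X)$.

\medskip\noindent\textit{Both types occur by chance:}
Put $q=\sum_{x\ge L}f_\theta(x)$. The probability that no observation exceeds $L$ is at least $(1-q)^n$. The probability that, in addition, $N_X(L)=k$ is
\[
\binom nkf_\theta(L)^k(1-q)^{n-k}\ge\Big(\frac{nf_\theta(L)}{k}\Big)^k(1-q)^n\ge(1-q)^n.
\]
Given either event, each count that still has to be bounded below is binomial with mean at least $(n-k)f_\theta(x)$. The Chernoff bound shows that all these lower bounds hold with conditional probability tending to one. So $X$ is of either prescribed type with probability at least $(1-q)^n/2\ge\exp(-n\tau_n^\gamma)$ for large $n$.

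It now suffices, for (\ref{E:F1}) and (\ref{E:F2}), to show that every sample of one of the two types has its estimate outside $U$.

\medskip\noindent\textit{Part (a):}
Assume that $U_0$ lies to the left of $U_1$. Suppose that $Y$ is full for $\theta_0$ with $t=\est(Y)\in U_0$, and that $Y'$ is thin for $\theta_1$ with $t'=\est(Y')\in U_1$. Since $|G(z)|\le Cz^{A-1/2}$ on $(0,1]$,
\[
\sup_{s,u\in K}\sum_x|G(f_s(x)/2)|\,f_u^B(x)\le\sum_x\frac{C^{x+1}}{(x!)^{\alpha+1/2}}<\infty.
\]
This bounds every part of the sum in Lemma \ref{L:swap} except the one containing $G(r_{Y'}(L))=-\tau_n^{-B}$. That sum is therefore
\[
O(1)+\tau_n^{-B}\big\{f_t^B(L)-f_{t'}^B(L)\big\}.
\]
Here $f_t(L)/f_{t'}(L)=e^{t'-t}(t/t')^L\to0$, and $f_{t'}(L)/\tau_n\to\infty$ by (\ref{E:L}), both uniformly. The sum tends to $-\infty$, which the lemma forbids. Hence, for each large $n$, either all samples full for $\theta_0$ have estimates outside $U_0$, or all samples thin for $\theta_1$ have estimates outside $U_1$.

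For the last assertion, fix $\eta>0$ and take $\theta_1=4\theta_0$ with $\theta_0$ large. The sets $U_\eta(\theta_j)$ then lie in disjoint compact subintervals of $(0,\infty)$, while $m_n=o(n)$.

\medskip\noindent\textit{Part (b):}
Let $Y$ be thin for $\theta$. All terms of the objective are nonnegative. By (\ref{E:split}) and (\ref{E:L}),
\[
\inf_{t\in U}\Phi_n(Y,t)\ge\inf_{t\in U}d\big(k/n,f_t(L)\big)\to\infty.
\]
As $t\downarrow0$, on the other hand, the penalty tends to zero whatever $h$ and $\beta$ are, because cell $0$ is not penalized. Thus $\inf_t\Phi_n(Y,t)\le d(r_Y(0),1)+1/B$. This is bounded, since $r_Y(0)\ge e^{-\theta}/2$. So $\est(Y)\notin U$ for large $n$.
\end{proof}

The simplest penalty already matches this bound.

\begin{theorem}\label{T:match}
Consider the Poisson model with $\alpha\ge0$ and $A\le0$, and the penalty (\ref{E:Q}) with $\beta=\alpha$ and fixed $h\ge0$. For every $\theta,\delta>0$ there is a $c>0$ such that, for large $n$,
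\[
P_\theta\big(|\est(Y)-\theta|\le\delta\text{ for all }Y\in\mathcal R_{\lfloor cn\tau_n\rfloor}(X)\big)\ge1-\exp(-cn\tau_n).
\]
\end{theorem}
\begin{proof}
Write $f=f_\theta$, fix a small $v>0$ and put $y=v\tau_n$. Let $E$ be the event that $\|r_X-f\|_1\le v$ and that $r_X(x)\ge f(x)/2$ whenever $f(x)>y$. The mean of $\|r_X-f\|_1$ tends to zero. The bounded differences inequality, the Chernoff bound and (\ref{E:tau}) therefore give, for large $n$,
\[
P_\theta(E^c)\le e^{-nv^2/8}+y^{-1}e^{-ny/8}\le e^{-ny/9}.
\]
On $E$, replace at most $ny/4$ observations, and let $r=r_Y$. Then $\|r-f\|_1\le2v$, and $r(x)\ge f(x)/4$ whenever $f(x)>y$. We bound the three parts of $\Phi_n(Y,\theta)$, with constants that do not depend on $v$.

If $r\ge f/4$, then (\ref{E:d}) gives $d(r,f)\le C|r-f|$. These cells contribute at most $Cv$.

If $k/n\le r<f/4$, then $f\le y$. From (\ref{E:d}) and $G(r/f)\ge f^{-A}G(r)$ we get $d(r,f)\le Cf^B|G(r)|\le C(f/\tau_n)^B$. The geometric decay in Lemma \ref{L:facts}(b) gives $\sum_{f\le y}f^B\le Cy^B$. These cells contribute at most $Cv^B\le Cv$.

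Finally, the penalty is at most $h\|r-f\|_1+h\sum_x\min\{f(x),k/n\}\le2hv+o(1)$.

Hence $\Phi_n(Y,\est(Y))\le Cv+o(1)$. Keeping only the cell $x=0$, we obtain
\[
d\big(r(0),e^{-\est(Y)}\big)\le Cv+o(1),\qquad|r(0)-e^{-\theta}|\le2v.
\]
The function $d$ is continuous on $(0,1]\times[0,1]$ and vanishes only on the diagonal. So $|\est(Y)-\theta|\le\delta$ if $v$ is small enough and $n$ is large. Take $c=v/9$.
\end{proof}

Letting $\gamma\uparrow1$ in Theorem \ref{T:fragile}(b) gives the following.

\begin{corollary}\label{C:order}
Under the assumptions of Theorem \ref{T:match}, let $0<\delta<\theta$. The least number of replacements that produces an error greater than $\delta$ is $n\tau_n^{1+o_P(1)}$, and
\[
-\log P_\theta\big(|\est(X)-\theta|>\delta\big)=n\tau_n^{1+o(1)}.
\]
For the MPSDE with $A<0$, the right side is $n^{(1+\alpha)/B+o(1)}$.
\end{corollary}

The error probabilities of the sample mean decay exponentially in $n$. By this large deviation criterion, these MPSDEs have efficiency zero under pure data, even at $\alpha=0$.

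\section{Exact Breakdown Points: Choice of the Penalty Factor $h$}\label{S:exact}

We now treat $\alpha=0$ within a general class of disparities. Let $\phi:(0,\infty)\to[0,\infty)$ be convex and differentiable with $\phi(1)=0$. Assume that
\begin{equation}\label{E:phi}
\kappa=\lim_{z\to\infty}\phi(z)/z\in(0,\infty),\qquad\phi(z)=O(z^{-q})\text{ as }z\downarrow0\text{ for some }q\ge0.
\end{equation}
For $h\ge0$ the penalized disparity is $\sum_{r>0}f\phi(r/f)+h\sum_{r=0}f$, where a cell with $f=0$ contributes $\kappa r$. It equals $-\kappa M(r,f)$, where
\[
M(r,f)=\sum_{f>0}f\,\Gamma(r/f),\qquad
\Gamma(z)=\begin{cases}z-1-\phi(z)/\kappa,&z>0,\\-H,&z=0,\end{cases}
\qquad H=1+h/\kappa.
\]
The estimator thus maximizes $M(r_Y,f_t)$ over $t$, up to $o(1)$.

On $(0,\infty)$ the function $\Gamma$ is concave and nondecreasing, and $\Gamma(z)=o(z)$ at infinity. Hence for each $\xi>0$ there is a $b_\xi\ge1$ with $\Gamma(z)\le\xi z+b_\xi$ for all $z\ge0$. It follows that
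\begin{equation}\label{E:tail}
\text{any set $T$ of cells contributes at most }\xi+b_\xi F_t(T)\text{ to }M(r,f_t).
\end{equation}
The penalty may destroy concavity at zero. Let $\env$ be the least concave majorant of $\Gamma$ on $[0,\infty)$. Its value at $\ep$ is the supremum of the averages of $\Gamma$ over finite distributions with mean $\ep$. Merging the positive atoms by Jensen's inequality gives
\begin{equation}\label{E:env}
\env(\ep)=\sup_{s\ge\ep}\Big\{\frac\ep s\,\Gamma(s)-\Big(1-\frac\ep s\Big)H\Big\},\qquad\ep>0.
\end{equation}
We have $\env(z)\le z-1$ and $\env(1)=0$, so $\env$ is continuous and strictly increasing on $(0,1]$. Put $W=\max\{H,-\Gamma(0+)\}$. Let $\ep_\gr$ and $\ep_\rep$ be the unique roots in $(0,1)$ of
\begin{equation}\label{E:roots}
\env(\ep_\gr)=\Gamma(1-\ep_\gr),\qquad\env(\ep_\rep)=-W\ep_\rep,
\end{equation}
with $\ep_\rep=0$ if $W=\infty$.

\begin{theorem}\label{T:exact}
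Under (\ref{E:phi}), the minimum penalized disparity estimator has $\ep^*_\gr\ge\ep_\gr$ and $\ep^*_\rep\ge\ep_\rep$ in every discrete model. Under the Poisson model both are equalities.
\end{theorem}
\begin{proof}
As in \citet{Simpson} and \citet{PB}, we compare the objective at the true parameter with its values at remote parameters. Write $m=\lfloor\ep n\rfloor$, and let $\xi>0$ be small.

\medskip\noindent\textit{Remote parameters:}
Let $a_0+a_1z$ be a supporting line of $\env$ at $\ep$, so that $a_1\ge0$. Suppose that $\|r_X-f_\theta\|_1\le\eta$, $Y\in\mathcal R_m(X)$ and $\omega(\theta,t)<\eta$. For $T=\{f_t>f_\theta\}$ we have $F_\theta(T)+F_t(T^c)=\omega(\theta,t)<\eta$, and hence $r_Y(T)\le\ep+2\eta$. Using the supporting line on $T$ and (\ref{E:tail}) on $T^c$,
\begin{equation}\label{E:remote}
M(r_Y,f_t)\le\env(\ep)+\xi+(|a_0|+2a_1+b_\xi)\eta\le\env(\ep)+2\xi
\end{equation}
for a small $\eta$ that depends only on $\Gamma$, $\ep$ and $\xi$.

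\medskip\noindent\textit{The true parameter:}
Write $f=f_\theta$. If $W<\infty$, concavity and monotonicity give $\Gamma(z)\ge-W(1-z)_+$ for all $z\ge0$. Therefore
\begin{equation}\label{E:true1}
\inf_{Y\in\mathcal R_m(X)}M(r_Y,f)\ge-W\big(\ep+\|r_X-f\|_1\big)=-W\ep-o_P(1).
\end{equation}
For gross errors, let $N'(x)$ count the first $n-m$ observations. For $f(x)>0$ put
\[
Z_x=\min\Big\{0,\ \Gamma\Big(\frac{\max\{N'(x),1\}}{nf(x)}\Big)\Big\}-H\,1\{N'(x)=0\}.
\]
Every $Y\in\mathcal O_m(X)$ has $\Gamma(r_Y(x)/f(x))\ge Z_x$, and $Z_x\to\Gamma(1-\ep)$ in probability for each $x$.

We always have $|Z_x|\le C\{1+nf(x)\}^q$. Moreover $|Z_x|\le C$ unless $N'(x)<(n-m)f(x)/2$, which has probability at most $e^{-(1-\ep)nf(x)/8}$. Hence $EZ_x^2$ is bounded uniformly in $n$ and $x$. It follows that $E|Z_x-\Gamma(1-\ep)|$ is uniformly bounded and tends to zero for each $x$. Dominated convergence with the weights $f(x)$ now gives
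\begin{equation}\label{E:true2}
\inf_{Y\in\mathcal O_m(X)}M(r_Y,f)\ge\Gamma(1-\ep)-o_P(1).
\end{equation}
When $\ep$ is below the relevant root in (\ref{E:roots}) and $\xi$ is small, the bound (\ref{E:true1}) or (\ref{E:true2}) exceeds (\ref{E:remote}) by a positive margin. This proves both lower bounds. The rest of the proof concerns the Poisson model.

\medskip\noindent\textit{A cluster of outliers with gaps:}
Let $t_n=\sqrt n$ and $T_n=\{x:nf_{t_n}(x)\ge1\}$. By Chebyshev's inequality, $T_n$ lies within $n^{3/4}$ of $t_n$, and the mass outside this window tends to zero. So $|T_n|=o(n)$ and $F_{t_n}(T_n)\to1$. For large $n$, no cell $x\le\log n$ belongs to $T_n$. Also $\max_iX_i\le\log n$ with probability tending to one, by Lemma \ref{L:facts}(b).

Given $\rho\in(0,1)$, choose $s\ge\rho$ that attains the supremum (\ref{E:env}) for $\env(\rho)$ to within $\xi/2$. Since $\max f_{t_n}\to0$, there are sets $E_n\subset T_n$ with $F_{t_n}(E_n)\to\rho/s$. Placing $\lceil snf_{t_n}(x)\rceil$ observations in every $x\in E_n$ uses $\rho n+o(n)$ of them.

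Suppose that we move a limiting fraction of the sample greater than $\rho$. We build this cluster and put any surplus in a cell of $E_n$. The cells of $E_n$ then have $\Gamma(r_Y/f_{t_n})\ge\Gamma(s)$. Every other cell is empty or has $r_Y>f_{t_n}$, and so has $\Gamma(r_Y/f_{t_n})\ge-H$. With probability tending to one,
\begin{equation}\label{E:cluster}
M(r_Y,f_{t_n})\ge\env(\rho)-\xi.
\end{equation}

\medskip\noindent\textit{Breakdown under gross errors:}
Let $\ep>\ep_\gr$, and choose $\rho<\ep$ with $\env(\rho)>\Gamma(1-\ep)$. Build the cluster from the last $m$ observations. Fix any $\theta$ and any $u<\infty$, and choose a large $L$.

With probability tending to one, all cells $x\le L$ are occupied and have total frequency at most $1-m/n$. Bound $\Gamma$ on these cells by its tangent at $1-\ep$, and use (\ref{E:tail}) on the others. If $L$ is large enough that $\sup_{t\le u}F_t((L,\infty))$ is sufficiently small, we obtain
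\[
\sup_{t\le u}M(r_Y,f_t)\le\Gamma(1-\ep)+2\xi.
\]
For small $\xi$ this is strictly below the bound (\ref{E:cluster}), so $\est(Y)>u$. Since every $U_\eta(\theta)$ is bounded, $\ep$ is not tolerated.

\medskip\noindent\textit{Breakdown under replacement:}
Let $\ep_\rep<\rho<\rho'<\ep$ and $\xi<\min(\rho'-\rho,\ep-\rho')$, and fix $\eta>0$. By Lemma \ref{L:facts} we can choose a large $\theta$, a compact interval $U\subset(0,\infty)$ containing $U_\eta(\theta)$, and then $L$, so that $D=D_{\rho'}\cap[0,L]$ satisfies
\[
|F_t(D)-\rho'|<\xi,\qquad b_\xi F_t((L,\infty))\le\xi\qquad\text{for all }t\in U.
\]
If $W=H$, empty every cell of $D$. Otherwise leave one observation in each. The fraction removed converges in probability to $F_\theta(D)\in(\rho,\ep)$, and we use it to build the cluster.

Now bound $M(r_Y,f_t)$ uniformly over $t\in U$. The contribution of the finite set $D$ converges to $-WF_t(D)\le-W\rho$; the limit is $-\infty$ if $W=\infty$. Since $\Gamma(z)\le z-1$, the other cells $x\le L$ contribute at most the sum of $r_X-f_t$ over them, which is at most $3\xi+o_P(1)$. The cells beyond $L$ contribute at most $2\xi$ by (\ref{E:tail}).

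As $\rho>\ep_\rep$, we have $-W\rho+5\xi<\env(\rho)-\xi$ for small $\xi$. By (\ref{E:cluster}), $\est(Y)\notin U$ with probability tending to one. Since $\eta$ was arbitrary, $\ep$ is not tolerated.
\end{proof}

For the MPSDE with $\alpha=0$ we have $\kappa=1/B$, $H=1+Bh$ and $\Gamma=G$ on $(0,\infty)$. The tangent to $G$ at $s$ is $z\mapsto BG(s)-1+s^{-B}z$. It passes through $(0,-H)$ exactly when $G(s)=-h$. Let $s_h$ solve this equation, with $s_h=0$ if $A>0$ and $h\ge1/A$. Then, for $z>0$,
\begin{equation}\label{E:power}
\env(z)=s_h^{-B}z-H\quad(z<s_h),\qquad\env(z)=G(z)\quad(z\ge s_h).
\end{equation}

\begin{corollary}\label{C:h}
Consider the MPSDE of a Poisson mean with $\alpha=0$, $A<1$ and $h\ge0$.
\begin{enumerate}
\item[(a)] $\ep^*_\gr=1/2$ if $h\ge-G(1/2)$, and $\ep^*_\gr<1/2$ otherwise.
\item[(b)] If $0<A<1$, the ceiling $\ep^*_\rep=\ep_A$ is attained if and only if $\ep_A/A\le h\le1/A$. For smaller $h$, $\ep^*_\rep=(1+Bh)/(A^{-1}+s_h^{-B})$.
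\end{enumerate}
\end{corollary}
\begin{proof}
By (\ref{E:power}) and strict concavity, $\env(z)\ge G(z)$, with equality if and only if $h\ge-G(z)$. Taking $z=1/2$ proves (a).

For (b), note that $G(\ep_A)=-\ep_A/A$, and that $W\ge1/A$ with equality if and only if $h\le1/A$. So $\env(\ep_A)+W\ep_A\ge0$, with equality exactly in the stated range. For smaller $h$ we have $\ep_\rep<\ep_A<s_h$, and the linear branch of (\ref{E:power}) gives the formula.
\end{proof}

In the estimating equation an empty cell has weight $-h$, while a cell holding half its expected count has weight $G(1/2)$. Part (a) thus says that the breakdown point $1/2$ survives exactly when an empty cell weighs at least as much as a half-filled one. For the Hellinger distance this means $h\ge2-\sqrt2$. Its replacement ceiling is $(3-\sqrt5)/2$, attained exactly for $3-\sqrt5\le h\le2$.

\section{Passing the Ceiling by Clipping the Inliers}\label{S:clip}

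Keep $\alpha=0$ and take $h>0$, with $h<1/A$ if $A>0$. Define the \emph{clipped estimator} by maximizing $\sum f_t\,\env(r_Y/f_t)$, with $\env$ as in (\ref{E:power}) and $\env(0)=-H$. Empty cells are treated exactly as by the MPSDE. The weight in the estimating equation, however, becomes $R(z)=\max\{G(z),-h\}$, with $R(0)=-h$, so no inlier outweighs an empty cell.

Clipping of this kind is not new: see \citet{RW} and \citet{Welz}, and \citet{MB} for other inlier modifications. What we add is its exact breakdown points. For completeness we also verify its efficiency, by the method of \citet{Lindsay}.

\begin{theorem}\label{T:clip}
Under the Poisson model the clipped estimator has $\ep^*_\gr=1/2$, and $\ep^*_\rep$ is the root of $\env(\ep)=-(1+Bh)\ep$. These values are lower bounds in every discrete model. As $h\downarrow0$, the root is $1/2-Bh^2/8+O(h^3)$. Under the Poisson model an exact maximizer exists with probability tending to one, and it differs from the sample mean $\bar X$ by $o_P(n^{-1/2})$.
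\end{theorem}
\begin{proof}
\textit{Breakdown:}
Apply Theorem \ref{T:exact} to $\phi(z)=\{z-1-\env(z)\}/B$. The associated function $\Gamma$ is $\env$, which is its own concave majorant, and $W=H$. This gives both values. For small $h$ the root is $H/(H+s_h^{-B})$, and $s_h^{-B}=1+Bh+Bh^2/2+O(h^3)$.

\medskip\noindent\textit{Efficiency:}
This $\phi$ is Lipschitz, has $\phi(0+)=h$, and vanishes only at $1$. The disparity at $\theta$ is thus at most $C\|r_X-f_\theta\|_1=o_P(1)$. As in the proof of Theorem \ref{T:match}, the cell $x=0$ then confines all near minimizers to any given neighborhood of $\theta$, with probability tending to one. So an exact minimizer $t$ exists with probability tending to one, is consistent, and solves
\[
\sum_xf_t(x)\,R\big(r_X(x)/f_t(x)\big)\,(x-t)=0.
\]
Since $R=G$ near $1$ and $R$ has at most linear growth, $|R(z)-(z-1)|\le C(\sqrt z-1)^2$ for all $z\ge0$. Hence, for $t$ near $\theta$,
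\[
|\bar X-t|\le C\sum_x\big(\sqrt{r_X}-\sqrt{f_t}\big)^2(1+x)\le C\sum_x\big(\sqrt{r_X}-\sqrt{f_\theta}\big)^2(1+x)+C(t-\theta)^2.
\]
The last step uses the local boundedness in $u$ of $\sum_x(\partial_u\sqrt{f_u})^2(1+x)$.

Finally, $E(\sqrt{r_X}-\sqrt{f_\theta})^2\le\min(1/n,2f_\theta)\le n^{-2/3}(2f_\theta)^{1/3}$, so the sum on the right is $O_P(n^{-2/3})$. Together with consistency, this gives first $t-\theta=O_P(n^{-1/2})$ and then $t-\bar X=O_P(n^{-2/3})$.
\end{proof}

No estimator of a Poisson mean has $\ep^*_\rep>1/2$, as one sees by joining two half samples from distant parameters. The clipped estimators therefore approach the best possible value.

\section{Numerical Illustrations}\label{S:num}

Table \ref{TAB} evaluates the formulas at $h=0.5$ and $h=1$, the two simple choices proposed by \citet{GB}. The entries are roots of (\ref{E:roots}); no simulation is involved.

\begin{table}[!ht]
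\centering\small
\caption{Breakdown points under the Poisson model for $\alpha=0$}\label{TAB}
\begin{tabular}{r|c|cc|cc|c|cc}\hline
&&\multicolumn{2}{c|}{MPSDE $\ep^*_\gr$}&\multicolumn{2}{c|}{MPSDE $\ep^*_\rep$}&&\multicolumn{2}{c}{Clipped $\ep^*_\rep$}\\
$\lambda$&$-G(1/2)$&$h=0.5$&$h=1$&$h=0.5$&$h=1$&Ceiling&$h=0.5$&$h=1$\\\hline
$-0.5$&0.586&0.499&0.5&0.375&0.382&0.382&0.484&0.444\\
$-0.9$&0.670&0.496&0.5&0.125&0.151&0.165&0.477&0.428\\
$-1$&0.693&0.495&0.5&0&0&0&0.476&0.426\\
$-1.5$&0.828&0.488&0.5&0&0&0&0.473&0.426\\
$-2$&1&0.479&0.5&0&0&0&0.471&0.429\\\hline
\end{tabular}
\end{table}

The choice $h=0.5$ lowers the gross error breakdown point in every row, but only slightly. This agrees with the stability that \citet{GB} report from their simulations. Under replacement, the breakdown point of the MPSDE falls to zero as $\lambda$ decreases to $-1$. That of the clipped estimator with the same $h$ stays above $0.42$ in every row.

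\section{Conclusions and Discussions}\label{S:disc}

For the Poisson model and $A<1$, our findings are as follows.
\begin{itemize}
\item No refinement of the penalty within the class (\ref{E:Phi}) can lift the replacement breakdown point above $\ep_A$ for $A>0$, or above zero for $A\le0$. This covers a second exponent $\beta$, factors depending on $n$ or $\theta$, and penalties on singletons and other small counts.
\item For $A\le0$ the penalty makes the estimator well defined. It remains sensitive to a vanishing fraction of replacements, and its error probabilities are not exponentially small.
\item For $\alpha=0$, Corollary \ref{C:h} gives the exact ranges of $h$ that preserve each breakdown point. Clipping at the same level $h$ keeps the gross error breakdown point at $1/2$, and passes the replacement ceiling when $h$ is small.
\end{itemize}

Some questions remain. For $\alpha>0$ and $0<A<1$ we have proved the ceiling, but do not claim that it is attained. Penalty factors selected from the complete counts are covered only by Theorem \ref{T:fragile}(b). Finally, all our results are asymptotic in $n$, and we have not examined whether clipping retains the gains in mean square error that the penalty gives at very small sample sizes.

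\end{document}
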